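# Learning Bounded-Degree Graphs from Almost Linearly Many Effective Resistance Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected graph on $n$ nodes is determined by its pairwise effective resistances. These are also the variances of the increments of the Gaussian field whose precision matrix is the graph Laplacian. For general graphs of bounded degree, it has been open whether $o(n^2)$ of them suffice to learn the graph. In this work, we prove that $n^{1+o(1)}$ adaptive queries suffice, which is the optimal exponent. The algorithm never errs. It recovers the edges and their weights whenever the degree and the ratio between weights are $n^{o(1)}$, with no assumption of treewidth, expansion or genericity. The proof rests on a Harnack inequality that holds along false edges as long as they have not been refuted. This inequality forces a random walk to pass through nodes that refute many false edges at once, and we find these nodes by bisecting the trajectory.

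## I. Introduction

Many learning methods rely on a graph that is never observed directly and has to be inferred from pairwise measurements. A standard model is a Gaussian field whose precision matrix is the Laplacian of the graph [1]. In this model, as with commute times in a social network [2] or voltages in a circuit, the measured quantity is the *effective resistance* between two nodes.

When all pairs are measured, a matrix inversion returns the graph. However, a sparse graph has only linearly many edges, and for large graphs even reading all pairs is too expensive. One would like to choose a few pairs adaptively.

The obstacle is that every resistance depends on the whole graph. Adjacent nodes need not be the closest ones in resistance, and exact cancellations can make a wrong neighbourhood agree with almost all measurements. The nodes that expose such an error may be rare and far away from it. We show that they can nevertheless be found at a small amortized cost.

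### A. Effective resistance

Let $G$ be a connected graph on a set $V$ of $n$ nodes, with degrees at most $d\ge2$ and edge weights $c_{uv}\in[1,w]$. The unweighted case is $w=1$. We write $N(x)$ for the neighbours of $x$, and $B_G(x,r)$ for the nodes at most $r$ hops from $x$.

The Laplacian is $(Lg)(x)=\sum_{u\in N(x)}c_{xu}(g(x)-g(u))$, and $g$ is *harmonic* at $x$ if $(Lg)(x)=0$. With $L^+$ the pseudoinverse and $e_u$ the indicator of $u$,
$$\operatorname{Res}(u,v)=(e_u-e_v)^\top L^+(e_u-e_v).$$
Expanding this definition gives, for every vector $z$ with zero sum,
$$(L^+z)(s)-(L^+z)(s')=-\tfrac12\sum_u z_u\big(\operatorname{Res}(s,u)-\operatorname{Res}(s',u)\big).\tag{1}$$

The random walk $(X_t)$ moves from $x$ to $u$ with probability proportional to $c_{xu}$. For nonempty $\Omega$, let $T_\Omega=\min\{t\ge0:X_t\in\Omega\}$. The function $x\mapsto\mathbb E_xf(X_{T_\Omega})$ is harmonic outside $\Omega$.

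The expected commute time between $u$ and $v$ equals $\operatorname{Res}(u,v)$ times the sum of the weighted degrees [3]. Summing over a spanning tree shows that the expected cover time, and hence every expected hitting time, is at most $dwn^2$.

### B. Graph learning by queries

The learner knows $V$, $d$ and $w$. It adaptively submits pairs $(u,v)$, receives $\operatorname{Res}(u,v)$ exactly, and must output $G$. This model was studied by Bennett, Black, Nayyeri and Warton [4]. They note that $\Omega(n^2)$ queries are necessary without a degree bound, and that no subquadratic algorithm is known for any family beyond bounded-degree trees.

### C. Contributions

**We determine the exponent of the query complexity for bounded-degree graphs.**

**Theorem 1.** *Let $\beta=\ln(dw)/\ln n$. There are an absolute constant $C$ and a randomized algorithm that always outputs $G$ with its weights, and whose expected number of queries is at most*
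$$n^{1+C\beta^{1/8}}.$$

For fixed $d$ and $w$, the bound is $n\exp(O((\ln n)^{7/8}))$. It remains $n^{1+o(1)}$ whenever $dw=n^{o(1)}$. The exponent cannot be lowered: on unweighted trees resistance equals distance, and bounded-degree trees require $\Omega(n\log n)$ distance queries for infinitely many $n$ [5].

**The same bound holds for learning Laplacian Gaussian graphical models by covariance queries.** Indeed, if the covariance is $\Sigma=L^+$, then $\operatorname{Res}(u,v)=\Sigma_{uu}+\Sigma_{vv}-2\Sigma_{uv}$.

The algorithm runs a random walk on the unknown graph and learns the neighbours of each node it reaches. To do so cheaply, it discards candidate edges using a few *landmark* nodes. Section III shows what the survival of many candidates implies about the walk. Section IV deduces that the walk rarely meets such nodes before it reveals good landmarks. Section V applies this recursively.

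## II. Related work

Learning a graph from resistances was considered in [2]. In [4], the authors give testing and verification algorithms, and a reconstruction algorithm with $O(k^2n)$ queries when a tree decomposition of width $k$ is supplied. Covariance queries were introduced in [6], where $O(n\log^5n)$ queries are shown to suffice for generic models of bounded degree and bounded treewidth. That result allows signed interactions. Ours concerns Laplacians, but needs neither small treewidth nor genericity, a condition that unweighted graphs can violate.

For shortest-path queries, bounded-degree graphs can be learned with $\tilde O(n^{3/2})$ queries [7], recently improved to $n^{4/3+o(1)}$ [8]. Random regular graphs need only $\tilde O(n)$ [9]. These methods do not transfer directly, since the two oracles are incomparable and even testing one adjacency can take $\Omega(n)$ resistance queries [4].

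We borrow several ideas. Pruning candidate edges with landmarks comes from [7], [9]. Lemma 1 is a greedy neighbourhood selection, in the spirit of the one analysed for attractive Gaussian models in [10]. Section V uses random $\varepsilon$-nets [11] and ball carving with geometric radii [12], [13]. To our knowledge, the inequality along false edges and the amortized search of Section IV are new.

## III. Candidate edges and harmonic functions

In this section, we describe which edges remain possible given a set of landmarks. We then show that even the false ones constrain the random walk.

If $\beta$ exceeds a small absolute constant, we query all pairs, and Theorem 1 holds for $C$ large enough. We therefore assume that $\beta$ is small. Since $\beta\ge\ln2/\ln n$, this makes $n$ large. Set
$$D=\lceil\beta^{-1/4}\rceil,\quad R=D^3,\quad M=\lceil n^{1/D}\rceil,\quad \Lambda=(dw)^{2R},$$
$$\Gamma=\lceil M\Lambda\ln n\rceil,\quad \eta=\Gamma^{-10},\quad \tau=n^4.$$
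Then $\Gamma=n^{O(\beta^{1/4})}$ and $dR\ln n\le\Gamma\le n^{1/3}$. We may take $\Gamma$ larger than any absolute constant. All implicit constants below are absolute.

### A. Finding neighbours inside a known set

**Lemma 1.** *Given $W\subseteq V$ and $x\in W$, there is a procedure that makes $O(d^2|W|)$ queries and returns at most $d$ nodes of $W$ with weights. If $N(x)\subseteq W$, it returns $N(x)$ with the correct weights.*

*Proof.* If $W=\{x\}$, return nothing. Otherwise, let $J$ consist of one node of $W\setminus\{x\}$. Let $g$ equal $1$ at $x$, vanish on $J$, and be harmonic elsewhere. Then $g$ is a constant plus $L^+z$, where $z=Lg$ is supported on $J\cup\{x\}$. By (1), the resistances between $J\cup\{x\}$ and $W$ determine $z$ and the values of $g$ on $W$.

While $g$ is positive somewhere on $W\setminus\{x\}$, add a maximizer over this set to $J$ and recompute $g$. Do this at most $d^2$ times. Return the nodes $u\ne x$ with $z_u\ne0$, with weights $-z_u$, or nothing if there are more than $d$ of them.

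Suppose $N(x)\subseteq W$. By the maximum principle, the maximum of $g$ on $V\setminus\{x\}$ is attained in $N(x)$, so every added node attains it. If an added node is not in $N(x)$, then $g$ is a positive constant on its component in $G-(N(x)\cup\{x\})$. This component therefore did not yet meet $J$.

There are at most $d$ neighbours and $d(d-1)$ components, so the loop ends with $g=0$ on $W\setminus\{x\}$. A neighbour outside $J$ would have $g>0$. Hence $N(x)\subseteq J$, so $g=e_x$ and $z=Le_x$. ∎

### B. Stars, chains and zones

Fix a base node $o$. A *landmark set* is any $S\subseteq V$ containing $o$. We also fix $W\subseteq V$ until the end of Section IV.

A *star* is a pair $(x,J)$ with $x\in W\setminus\{o\}$, $J\subseteq W\setminus\{x\}$ and $1\le|J|\le d$. For $c\in[1,w]^J$, define
$$z_c=\sum_{u\in J}c_u(e_x-e_u),\qquad \psi_c=L^+z_c-(L^+z_c)(o)\mathbf 1-e_x.$$
Thus
$$L(\psi_c+e_x)=z_c.\tag{2}$$
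If $J=N(x)$ and $c$ holds the true weights, then $\psi_c=0$.

The star is *alive* for $S$ if $x\notin S$ and the polytope
$$\mathcal P=\{c\in[1,w]^J:\psi_c(s)=0\text{ for all }s\in S\}$$
is nonempty. Its *multiplicity* is then $2^{\dim\mathcal P}$, and its *footprint* is $\{x\}\cup\bigcup_{c\in\mathcal P}\operatorname{supp}\psi_c$. The footprint is disjoint from $S$. In the unweighted case, it is the set of nodes that would eliminate the star if they became landmarks.

The *candidate graph* $H_S$ has node set $W\setminus S$. It joins $x$ and $y$ if there are alive stars $(x,J)$ and $(y,J')$ with $y\in J$ and $x\in J'$. By (1), this graph and all the polytopes can be computed from the resistances between $S$ and $W$. The graph shrinks as $S$ grows. It contains every true edge $xy$ with $x,y\in W\setminus S$ and $N(x)\cup N(y)\subseteq W$.

A *chain* from $v$ to $u$ is a walk of length at most $R$ in $H_S$, together with a pair of stars witnessing each step. Its multiplicity is the product of those of its stars. Its footprint is the union of $\{v\}$ and their footprints. Let $m_S(v,u)$ be the total multiplicity of these chains, equal to zero if there are none. A *random chain* from $v$ to $u$ is drawn proportionally to multiplicity.

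Write $B(v)=B_{H_S}(v,R)$. We call $v\in W\setminus S$ *ambiguous* for $S$ if $|B(v)|>|W|/M$. Define
$$p_v(s)=\frac1{|W|}\sum_{u\in B(v)}\mathbb P(s\text{ is in the footprint of a random chain from }v\text{ to }u),$$
$$\varphi_S(v)=\frac{2M}{|W|}\sum_{u\in W}\ln\big(1+m_S(v,u)\big).$$
Here $\varphi_S(v)$ measures the remaining ambiguity at $v$. The next lemma shows that a new landmark $s$ removes at least $p_v(s)$ of it.

**Lemma 2.**

*(a) We have $\varphi_S(v)\le\Gamma^3$. If $v$ is ambiguous, then $\varphi_S(v)\ge1$ and $p_v(v)>1/M$.*

*(b) If $S'\supseteq S\cup\{s\}$, then $\varphi_{S'}(v)\le\varphi_S(v)-p_v(s)$, where $p_v$ is computed for $S$.*

*(c) The family $\mathfrak F$ of all footprints of chains, over all landmark sets, has size $e^{O(\Gamma)}$.*

*Proof.* There are $n^{O(d)}$ stars, each of multiplicity at most $2^d$. Hence $\ln(1+m_S(v,u))=O(dR\ln n)=O(\Gamma)$. Each $u\in B(v)$ has $m_S(v,u)\ge1$, and every chain from $v$ has $v$ in its footprint. This proves (a).

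Multiplicities never increase when landmarks are added. If $s$ lies in the footprint of a star, adding $s$ either kills the star or lowers $\dim\mathcal P$. Suppose $s$ lies in a fraction $\theta$ of the footprints of chains from $v$ to $u$, counted with multiplicity. Then $m=m_S(v,u)\ge1$ decreases to some $m'\le(1-\theta/2)m$, and
$$\ln(1+m)-\ln(1+m')\ge\frac{m-m'}{1+m}\ge\frac\theta4.$$
Summing over $u$ and using $M\ge2$ proves (b).

A nonempty $\mathcal P$ is determined by its star and at most $d$ of its affine equations. So there are $n^{O(d)}$ possible footprints of stars. A chain uses at most $2R$ stars, which proves (c). ∎

A *zone* of an ambiguous node $v$ is a set $Z\subseteq V$ such that
$$\{s:p_v(s)\ge2\eta\}\subseteq Z\subseteq\{s:p_v(s)\ge\eta\}.\tag{3}$$
Every zone contains $v$ and avoids $S$.

To *draw* a zone, sample $\lceil30\eta^{-2}\ln n\rceil$ uniform nodes $u\in W$. For each, take the footprint of a random chain from $v$ to $u$, or the empty set if $u\notin B(v)$. Let $Z$ consist of the nodes lying in at least a fraction $3\eta/2$ of these sets. By Hoeffding's inequality and a union bound, (3) fails with probability at most $n^{-10}$. By (1), testing whether a given node belongs to $Z$ takes $\Gamma^{O(1)}$ queries.

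In the analysis, a draw violating (3) is replaced by $\{s:p_v(s)\ge\eta\}$. Section V accounts for this replacement.

### C. A Harnack inequality along candidate edges

Two ambiguous nodes $v,v'$, each taken with its own landmark set, *overlap* if $|B(v)\cap B(v')|\ge|W|/(2M^2)$.

**Lemma 3.**

*(a) Among any $2M$ ambiguous nodes, two overlap. Two independent ambiguous nodes with the same law overlap with probability at least $1/(2M^2)$.*

*(b) Let $v,v'$ overlap and have zones $Z,Z'$. For every nonempty $\Omega$ disjoint from $Z\cup Z'$ and every $f:V\to[0,1]$,*
$$\mathbb E_vf(X_{T_\Omega})\le\Lambda\,\mathbb E_{v'}f(X_{T_\Omega})+\Gamma^{-7}.$$

*Proof.* (a) If no two of $2M$ nodes overlapped, the union of their balls would have density greater than $2-\binom{2M}2/(2M^2)>1$ in $W$. For an independent pair, Cauchy–Schwarz shows that the expected density of the intersection is at least $1/M^2$. Since a density is at most $1$, the second claim follows.

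(b) Choose $u$ uniformly in $B(v)\cap B(v')$. Choose random chains from $v$ to $u$ and from $v'$ to $u$, and let $F$ be the union of their footprints. For $s\in\Omega$,
$$\mathbb P(s\in F)\le2M^2\big(p_v(s)+p_{v'}(s)\big)\le8M^2\eta.\tag{4}$$

Let $g(x)=\mathbb E_xf(X_{T_\Omega})$. Define $g_F$ in the same way with $\Omega\setminus F$ in place of $\Omega$, taking $g_F=0$ if that set is empty. Then $|g(x)-g_F(x)|\le\mathbb P_x(X_{T_\Omega}\in F)$. By (4), the expectation of this difference is at most $8M^2\eta$ for every $x$.

The function $g_F$ is nonnegative and harmonic on $F$. For a star $(x,J)$ of either chain and $c$ in its polytope, (2) gives
$$\sum_{y\in J}c_y\big(g_F(x)-g_F(y)\big)=\langle z_c,g_F\rangle=\langle\psi_c+e_x,Lg_F\rangle=0,$$
because $\psi_c+e_x$ is supported on $F$. Thus $g_F(y)\le dw\,g_F(x)$ for all $y\in J$.

Every step of a chain has a star at both ends, so we can follow one chain forwards and the other backwards. This yields $g_F(v)\le\Lambda g_F(v')$. Taking expectations gives $g(v)\le\Lambda g(v')+16\Lambda M^2\eta$, and the last term is at most $\Gamma^{-7}$. ∎

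Lemma 3 says that a walk leaving the zone of an ambiguous node has largely forgotten where it started. We use this twice in the next section.

## IV. Finding landmarks along a random walk

We first show that a useful landmark can be extracted from a trajectory with logarithmically many tests. We then bound how often one trajectory can meet ambiguous nodes outside the zones it has already seen.

### A. Bisection of a trajectory

Suppose $X_{t^-}\in Z$ and $X_{t^+}\notin Z$, where $0<t^+-t^-\le\tau$. *Bisection* repeats the following step until $t^+=t^-+1$. Draw $t$ uniformly among the integers in the closed middle third of $[t^-,t^+]$. Replace $t^-$ by $t$ if $X_t\in Z$, and replace $t^+$ by $t$ otherwise.

The middle third contains at least $(t^+-t^-)/4$ integers, and there are at most $10\ln n$ draws. The *probes* are the nodes at the two initial times and at all drawn times.

Fix $S$ and a probability distribution $\mu$ on its ambiguous nodes. The landmarks useful for $\mu$ form the set
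$$Y=\big\{s:\mu\{v:p_v(s)\ge\eta\}\ge\eta\big\}.$$
Let $Q_v=\{s:p_v(s)\ge\eta\}\setminus Y$. By definition,
$$\mu\{v:s\in Q_v\}\le\eta\quad\text{for every }s\in V.\tag{5}$$

Given $v$, a zone $Z$ of $v$ and a walk from $v$, let $T$ be the first time outside $Z\cup Y$. It is positive, and it is almost surely finite since $o\notin Z\cup Y$. Put $\theta=1/(80\ln n)$. We call $(v,Z,X)$ *regular* if:

- $X_T$ has no neighbour in $Q_v$;
- for every $1\le m\le\tau$, at most $\theta m$ of $X_T,\dots,X_{T+m-1}$ lie in $Q_v$.

**Lemma 4.**

*(a) If $v\sim\mu$, the zone $Z$ is drawn for $v$, and $X$ is a random walk from $v$, then $(v,Z,X)$ is regular with probability at least $1/(4M^2)$.*

*(b) For a regular triple and any $b\le\tau$ with $X_b\notin Z$, bisection on $[0,b]$ has a probe in $Y$ with probability at least $1/2$.*

*Proof.* (a) Let $f_v(x)$ be the probability that a walk from $x$ violates one of the two conditions, with $T$ replaced by $0$. If the second condition fails for some $m$, it fails with $\theta/2$ for the power of two in $[m,2m)$. By (5) and Markov's inequality, for every $x$,
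$$\mathbb E_{v\sim\mu}f_v(x)\le d\eta+(\log_2\tau+2)\frac{2\eta}\theta=:\gamma.$$
Note that $\Lambda\gamma=O(\Gamma^{-8})$.

Let $(v',Z',X')$ be an independent copy with exit time $T'$. Set $\Omega=V\setminus(Z\cup Z'\cup Y)$, which contains $o$. The walk $X$ first hits $\Omega$ at $X_T$ unless $X_T\in Q_{v'}$. By (5), this exception has probability at most $\eta$. The same holds with the roles exchanged. Moreover, $X'_{T'}$ is independent of $v$, so $\mathbb E f_v(X'_{T'})\le\gamma$.

Apply Lemma 3(b) to $f_v$, conditionally on $(v,Z,v',Z')$, and average. We obtain
$$\mathbb P\big(v,v'\text{ overlap and }(v,Z,X)\text{ is not regular}\big)\le\eta+\Lambda(\eta+\gamma)+\Gamma^{-7}\le\frac1{4M^2}.$$
Subtracting this from the bound in Lemma 3(a) proves (a).

(b) Call a drawn time $t$ *misleading* if $t\ge T$ and $X_t\in Q_v$. As long as no probe lies in $Y$ and no draw is misleading, we have $t^-<T\le t^+$. Indeed, a probe outside $Y$ before time $T$ belongs to $Z$. A probe outside $Y\cup Q_v$ does not belong to $Z$.

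While this invariant holds, the next draw is misleading with probability at most
$$\frac{\theta(t^+-T)}{(t^+-t^-)/4}\le4\theta.$$
Over all draws this sums to at most $1/2$. If there were no misleading draw and no probe in $Y$, bisection would end with $t^-=T-1$. Then $X_{T-1}\in Z\setminus Y\subseteq Q_v$ would be a neighbour of $X_T$, contradicting regularity. ∎

### B. Trackers

A *tracker* has a domain $A\subseteq W$ and an initial landmark set $S_0$. It watches a random walk for at most $\tau$ steps, and maintains its own landmarks and a list of stored zones. Its *active set* consists of the nodes of $A$ that are ambiguous for its landmarks and lie in no stored zone.

An *alarm* occurs when the walk is in the active set. Write $t_j$ and $v_j$ for the time and node of alarm $j$. Write $S_j$ and $\Omega_j$ for the landmark set and active set after it. At alarm $j$, the tracker does the following.

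1. It draws and stores a zone $Z_j$ of $v_j$ for $S_{j-1}$, and adds $v_j$ to its landmarks.
2. For every search whose zone was stored at alarm $j-1$, it bisects the walk between the start time of that search and $t_j$. It adds all probes to its landmarks.
3. For every search $i$ whose start time $\sigma_i$ lies in $(t_{j-1},t_j]$, it draws and stores a zone of $X_{\sigma_i}$ for the landmark set $S_i$.
4. With $S_j$ and $\Omega_j$ now determined, it launches *search $j$*. It draws $\xi\in\{1,\dots,\tau\}$ with $\mathbb P(\xi=l)$ proportional to $1/l$. The start time $\sigma_j$ is the time of the $\xi$-th visit to $\Omega_j$ after $t_j$.

Step 2 is well defined because $v_j$ lies outside all previously stored zones. The sets $\Omega_j$ decrease. There are at most $n$ alarms, since each turns a new node into a landmark. The main result of this section is a much smaller bound.

**Theorem 2.** *For every $W$, $A$, $S_0$ and starting node, the expected number of alarms is $\Gamma^{O(1)}$.*

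Lemma 4 does not give this directly, because the law of the next alarm changes over time. We prove the theorem in three steps. We first compare all these laws with a few reference laws. We then attach a potential to each reference and time scale. Finally, we show that searches decrease these potentials.

### C. Reduction to a few reference laws

We ignore the possible last alarm with $\Omega_j=\emptyset$. In the analysis, the walk continues forever, although the tracker stops. Let $\pi_j$ be the law of the first node of $\Omega_j$ hit from $v_j$.

For fixed $F\in\mathfrak F$, the sequence
$$\mathbf 1\{\text{alarm }k+1\text{ occurs and }v_2,\dots,v_{k+1}\notin F\}\exp\Big(\sum_{i\le k}\pi_i(F)\Big)$$
is a nonnegative supermartingale, since $(1-x)e^x\le1$. By the maximal inequality and Lemma 2(c), with probability at least $1-1/n$ none of these sequences exceeds $e^{\Gamma^2}$.

Footprints for $S_{j-1}$ avoid $v_1,\dots,v_{j-1}$. On the event above, each therefore satisfies $\sum_{i\le j-2}\pi_i(F)\le\Gamma^2$. Averaging over the chains from $v_j$ and using (3),
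$$\sum_{i\le j-2}\pi_i(Z_j)\le\Gamma^2/\eta\quad\text{for every }j.\tag{6}$$

We classify alarms in order. Alarm $j$ is *attached* to the first earlier reference $i$ such that $v_i,v_j$ overlap and $\pi_i(Z_j)\le\eta$. Overlap is taken with the landmark sets $S_{i-1}$ and $S_{j-1}$. If there is no such $i$, alarm $j$ becomes a *reference*.

Under (6), each reference overlaps at most $1+\Gamma^2/\eta^2$ earlier references. Greedy colouring thus partitions the references into at most $2+\Gamma^2/\eta^2$ classes containing no overlapping pair. By Lemma 3(a), the number of references is at most
$$2M(2+\Gamma^2/\eta^2)=\Gamma^{O(1)}.\tag{7}$$

Now let $j$ be attached to $i$, and put $\Omega^*=\Omega_i\setminus Z_j$. This set contains $\Omega_j$ and avoids $Z_i\cup Z_j$. From $v_i$, the first hits of $\Omega_i$ and $\Omega^*$ agree except with probability $\pi_i(Z_j)\le\eta$. Lemma 3(b) therefore gives, for every $f:V\to[0,1]$,
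$$\mathbb E_{v_j}f(X_{T_{\Omega^*}})\ge\frac{\pi_i(f)-2\Gamma^{-7}}\Lambda.\tag{8}$$
Since $\Omega^*\supseteq\Omega_j$, the hit on the left occurs no later than the next alarm.

### D. A potential for each time scale

An alarm $j$ attached to $i$ has *type* $(i,a)$ if $a\ge0$ is the least integer such that
$$\mathbb P_{\pi_i}(T_{\Omega_j}<2^a)\ge1/2.$$
The bound on hitting times implies $2^a\le\tau$.

All probabilities for the actual walk are now conditional on the history through step 3 of alarm $j$. We let $t_{j+1}$ denote the next hit of $\Omega_j$, even if the tracker has stopped by then. We claim that
$$\mathbb P(t_{j+1}-t_j\ge2^{a-1})\ge\frac1{4\Lambda}.\tag{9}$$
This is immediate for $a=0$. Otherwise, apply (8) to $f(x)=\mathbb P_x(T_{\Omega_j}\ge2^{a-1})$, for which $\pi_i(f)>1/2$ by the minimality of $a$.

Fix a type $(i,a)$. For $l\ge i$, define
$$\Phi_l=\mathbb E_{\pi_i}\ln\Big(1+\sum_{0\le t<2^a}\varphi_{S_l}(X_t)\mathbf 1\{X_t\in\Omega_l\}\Big),$$
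where the expectation is over an independent walk. By Lemma 2, $\Phi_l$ is nonincreasing in $l$ and lies in $[0,6\ln n]$.

Let $j$ have this type. For a walk started from $\pi_i$, let $k$ be its number of visits to $\Omega_j$ before time $2^a$. Define a measure on $\Omega_j$ by
$$\tilde\mu(x)=\mathbb E_{\pi_i}\Big[\frac{\#\{t<2^a:X_t=x\}}k\,;\ k\ge1\Big].$$
Its mass is at least $1/2$. Let $\mu$ be its normalization, and define $Y$ and regularity for $S_j$ and $\mu$.

*A landmark in $Y$ decreases the potential.* Suppose $l>j$ and $S_l$ contains some $s\in Y$. Consider a visit to a node $x\in\Omega_j$ with $p_x(s)\ge\eta$. By Lemma 2, its contribution to the inner sum is smaller at $l$ than at $j$ by at least $\eta$, whether or not $x$ remains active. If there are $h$ such visits, the logarithm decreases by at least $\eta h/(2k\Gamma^3)$. Since $\mathbb E[h/k\,;k\ge1]\ge\eta/2$,
$$\Phi_j-\Phi_l\ge\frac{\eta^2}{4\Gamma^3}\ge\Gamma^{-24}.\tag{10}$$

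*Search $j$ has a chance of finding such a landmark.* For the analysis, draw in advance a zone for every possible starting node of this search. Let $\mathcal G$ be the event that $\sigma_j-t_{j+1}<2^a$, and that $X_{\sigma_j}$, its zone and the walk after $\sigma_j$ form a regular triple.

Let $f(x)$ be the probability of the corresponding event for a walk started at $x$, with visits to $\Omega_j$ counted from time $0$. Let $r(x)$ be the probability of regularity from $x\in\Omega_j$. For $l\le k\le\tau$, we have $\mathbb P(\xi=l)\ge1/(5k\ln n)$. The strong Markov property at each visit and Lemma 4(a) give
$$\pi_i(f)\ge\frac{\tilde\mu(r)}{5\ln n}\ge\frac1{40M^2\ln n}.$$
By the strong Markov property at $T_{\Omega^*}$ and (8),
$$\mathbb P(\mathcal G)\ge\Gamma^{-3}.\tag{11}$$

### E. Proof of Theorem 2

Divide the alarms of type $(i,a)$ into consecutive blocks of $\Gamma^2$ alarms. Call a block *successful* if the next block never starts, or if $\Phi$ decreases by at least $\Gamma^{-24}$ between the first alarms of the two blocks. There are at most $1+6\Gamma^{24}\ln n$ successful blocks.

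Consider a block starting at alarm $j$. By (9), each of the next $\Gamma^2-2$ alarms of this type is followed by a gap of at least $2^{a-1}$ with conditional probability at least $1/(4\Lambda)$. The probability that all these alarms occur, and fewer than two are followed by such a gap, is at most
$$2\Big(1-\frac1{4\Lambda}\Big)^{\lfloor\Gamma^2/2\rfloor-1}\le\frac{\Gamma^{-3}}4.$$

Suppose this exceptional event does not occur, $\mathcal G$ holds, and the next block starts. The last alarm of the current block then occurs at a time at least $t_{j+1}+2^a>\sigma_j$. So the zone of search $j$ is stored by that alarm, and its bisection is performed by the first alarm of the next block.

The draws of this bisection are independent of the whole walk and of all earlier random choices. By Lemma 4(b), the probability that $\mathcal G$ holds and the bisection is performed but misses $Y$ is at most $\mathbb P(\mathcal G)/2$. With (10) and (11), the block is successful with conditional probability at least
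$$\mathbb P(\mathcal G)/2-\Gamma^{-3}/4\ge\Gamma^{-3}/4.$$
The expected number of blocks, and hence of alarms of this type, is therefore $\Gamma^{O(1)}$.

Whether an alarm is a reference depends only on the history up to that alarm. We may thus sum this bound over the first $\Gamma^{O(1)}$ references, as many as (7) allows, and over the $O(\ln n)$ values of $a$. Adding the references themselves counts every alarm when (6) holds. The failure of (6) contributes at most $n\cdot(1/n)$ to the expectation. ∎

## V. Reconstructing the graph

We now use trackers to place the neighbourhood of each visited node in smaller and smaller sets, until Lemma 1 becomes affordable. Set
$$\zeta=n^{-\beta^{1/8}},\qquad q=n^{-10/R},\qquad K=\lceil10q^{-2D}\ln n\rceil.$$

### A. The algorithm

The algorithm maintains a tree of subsets of $V$, called *cells*. The root is $V$, at depth $0$. Each cell $W$ carries three structures.

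**Trackers.** The first tracker has domain $W$. Whenever a tracker with domain $A$ stores a zone $Z$, a new tracker with domain $A\cap Z$ is opened in the same cell. A tracker starts with the landmark $o$ and $\lceil\Gamma^2/(\zeta\eta)\rceil$ independent uniform samples from its domain. Let $S_W$ be the union of the landmark sets of these trackers, and let $H_W$ be the candidate graph for $S_W$.

**Marks.** Whenever a node $s\in W$ enters $S_W$, we explore from $s$ to depth $D$, using the output of Lemma 1 in $W$ as the list of neighbours. Every node reached, including $s$, is *marked* in $W$, and the output of Lemma 1 for it is recorded. This marks at most $(d+1)^D$ nodes.

**Children.** The children form $K$ families, each consisting of disjoint sets. To *carve at $x$*, draw for each family an independent radius $\rho$ with $\mathbb P(\rho\ge k)=q^k$ for $k\ge0$. The nodes of $B_{H_W}(x,\min(\rho,R))$ not yet used by that family form a new child, provided there are any.

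A *run* starts at $X_0=o$. At each time $t\le\tau$, with $x=X_t$, it performs three steps.

1. **Update.** Process the cells containing $x$ in order of depth, including newly created ones. In each cell, let all trackers process $x$, including newly opened ones, and update the marks. Then carve at $x$ if it is neither in $S_W$ nor ambiguous for $S_W$.
2. **Descend.** Start at the root. If $x$ is marked in the current cell $W$, return its recorded neighbours and weights. Otherwise, move to a child containing $B_{H_W}(x,D)$ and repeat. Abort if there is no such child.
3. **Move.** Draw $X_{t+1}$ using the returned neighbours and weights.

The run outputs the graph if it has visited every node, and aborts otherwise.

### B. Proof of Theorem 1

**Correctness.** We carve only at nonambiguous nodes, so a child of $W$ has at most $|W|/M$ nodes. The depth is therefore at most $D$. We claim that a cell $W$ reached at depth $j$ in the descent satisfies
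$$B_G(x,D+1-j)\subseteq W.\tag{12}$$
This holds at the root. Assume it holds at $W$, so that every node of $B_G(x,D-j)$ has all its neighbours in $W$.

If that ball contained a landmark, Lemma 1 would be correct along a shortest path from the landmark to $x$, and $x$ would be marked. So if $x$ is unmarked, the ball contains no landmark, and all its true edges belong to $H_W$. It follows that $B_G(x,D-j)\subseteq B_{H_W}(x,D)$, which proves (12) for the chosen child.

By (12) and Lemma 1, every returned neighbourhood is correct. Hence every output is correct. Moreover, until it aborts, the run follows a true random walk on $G$, which we may take independent of its other random choices.

**Expected cost.** Call the initial sample of a tracker *valid* if it meets every $F\in\mathfrak F$ with $|F\cap A|\ge\zeta\eta|A|$. By Lemma 2(c), it is invalid with probability at most $|\mathfrak F|e^{-\Gamma^2}\le n^{-10}$. We first analyse an *ideal run*, in which invalid samples and zones are replaced by valid ones at the same cost. Repeated queries are counted each time.

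With a valid sample, $\sum_{s\in A}p_v(s)\le\zeta\eta|A|$ for every $v$ and every later landmark set of the tracker. By (3), each stored zone has $|A\cap Z|\le\zeta|A|$. These intersections are nonempty, so the trackers of a cell form at most $1+\beta^{-1/8}$ generations.

Each alarm accounts for at most two zones and $O(\ln n)$ landmarks. Apply Theorem 2 conditionally on the history at the creation of each tracker. The expected number of trackers in a cell is then
$$\Gamma^{O(\beta^{-1/8})}=n^{O(\beta^{1/8})},$$
and each has $\Gamma^{O(1)}/\zeta$ landmarks and $\Gamma^{O(1)}$ zones in expectation.

A landmark costs $\Gamma^{O(1)}|W|$ queries, including its marks. So does a zone, including its intersection with $W$ and its bisection. The expected cost of a cell, conditional on its creation, is therefore $|W|\,n^{O(\beta^{1/8})}$.

The cells at depth $j$ have total size at most $K^jn$. Since $\beta\ge\ln2/\ln n$,
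$$(D+1)K^D\le n^{20/D}\big(O(\ln n)\big)^D=n^{O(\beta^{1/4})}.$$
Thus the expected cost of the ideal run is at most some $Q=n^{1+O(\beta^{1/8})}$. As $\beta$ is small, $Q\le n^2$, $K\le n$, and there are at most $n^2$ cells.

**The descent rarely aborts.** In the ideal run, after a cell $W\ni x$ is updated, either $x\in S_W$ or $x$ is nonambiguous for $S_W$. Suppose otherwise. Then $x$ is ambiguous for every tracker of $W$ and has raised no alarm. Take a tracker with the smallest domain containing $x$. The node $x$ must lie in one of its stored zones, and hence in a strictly smaller domain, a contradiction. In particular, whenever the descent reaches a cell where $x$ is unmarked, we have just carved at $x$.

Fix a cell $W$ and a node $x$. Condition on the walk and on the evolution of $H_W$, neither of which depends on the radii drawn in $W$. Ignore for now the truncation of radii at $R$.

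In one family, consider the first carved ball that meets the current $B_{H_W}(x,D)$. This set has diameter at most $2D$ in $H_W$. By memorylessness, the carved ball contains it with probability at least $q^{2D}$. Since $H_W$ only shrinks, no earlier child of that family meets the set. So in that case the new child contains $B_{H_W}(x,D)$, then and at all later times when $x\notin S_W$.

The families are independent, so all of them fail with probability at most $(1-q^{2D})^K\le n^{-10}$. There are at most $n^3$ pairs $(W,x)$. Also, at most $2n^7$ radii are drawn, and each exceeds $R$ with probability at most $q^R=n^{-10}$. The descent therefore aborts with probability $O(n^{-3})$.

**Conclusion of the proof.** The ideal run draws at most $n^2$ samples and zones in expectation, each invalid with conditional probability at most $n^{-10}$. Hence the real and ideal runs differ with probability at most $n^{-8}$. The walk fails to cover $V$ by time $\tau$ with probability at most $dw/n^2$.

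Finally, abort a run if it would exceed $4Q$ queries. By Markov's inequality, this happens in the ideal run with probability at most $1/4$. A real run thus succeeds with probability at least $1/2$. Repeating independent runs until one succeeds returns $G$ with at most $8Q$ queries in expectation. Enlarging $C$ absorbs the factor $8$. ∎

## VI. Conclusion

We proved that every connected graph of bounded degree and bounded weight ratio can be learned from $n^{1+o(1)}$ effective resistance queries, and likewise from covariance queries to its Gaussian field. This settles the exponent of the problem. The main step was to show that unrefuted false edges obey a Harnack inequality, which leads a single random walk to the landmarks that refute them.

The result concerns query complexity with exact answers, and the algorithm enumerates $n^{O(d)}$ stars. It remains open whether the overhead can be made polylogarithmic, and whether an almost linear bound holds for arbitrary positive weights.
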